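\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f_{\rm SDR}}
\newcommand{\cgw}{c_{\rm GW}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{Assumption}[thm]{Assumption}

\begin{document}

\title{Vector ADMM converges to the global optimum\\ when the semidefinite relaxation is tight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating direction method of multipliers (ADMM) for minimizing a quadratic form over sign vectors. Sun, Sun and Dai showed that it converges to a stationary point, and left global optimality at rank one open. We keep their three updates, their binary constraint and their geometric penalty schedule. We give each node its own penalty weight, and learn the weights from short, randomly started runs of the method. If the semidefinite relaxation is tight with normalized spectral gap $\kappa$, then with high probability the limit is the exact global minimizer. For polynomially bounded edge weights it is reached after $O(\kappa^{-3}\log^3 n)$ iterations in total. With no tightness assumption, the limit has expected cut value at least $0.878-\eps$ times the maximum, on every graph. In the stochastic block model, the method recovers the communities down to the information-theoretic threshold.
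\end{abstract}

\section{INTRODUCTION}

Many ways of splitting the $n$ nodes of a graph into two groups lead to the problem
\begin{equation}\label{eq:main}
\begin{array}{ll}
\text{minimize} & x^TCx\\
\text{subject to} & x\in\{-1,1\}^n,
\end{array}
\end{equation}
with $C$ symmetric. Sun, Sun and Dai \cite{SSD18} applied ADMM to a vector form and to a matrix form of \eqref{eq:main}, and gave conditions for convergence to a KKT point. In the vector form, however, every sign vector yields a KKT point, so this conclusion does not bound the objective. We ask when ADMM can be made to converge to a solution of \eqref{eq:main}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces. For matrices, $\langle U,V\rangle=\tr(U^TV)$. The weighted adjacency matrix of a graph is $A$, the all-ones vector is $\ones$, and $\sign(0)=1$. Logarithms are natural.

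\subsection{Community detection}
In the balanced stochastic block model, a hidden sign vector $x^\star$ with $\ones^Tx^\star=0$ defines two communities. Edges appear independently, with probability $p_{\rm in}=a\log n/n$ inside a community and $p_{\rm out}=b\log n/n$ across, where $a>b>0$. The cost used in \cite{SSD18} is
\begin{equation}\label{eq:sbm}
C_0=\tfrac12(p_{\rm in}+p_{\rm out})\ones\ones^T-A .
\end{equation}
Exact recovery is possible if $\sqrt a-\sqrt b>\sqrt2$ and impossible if $\sqrt a-\sqrt b<\sqrt2$ \cite{ABH16}. The threshold is attained by semidefinite programming \cite{HWX16} and by a two-stage power method \cite{WZS20}. For vector ADMM, recovery was observed numerically in \cite{SSD18}.

\subsection{MAX-CUT}
For nonnegative edge weights and $C=(A-\Diag(A\ones))/4$, the cut defined by $x$ has weight $-x^TCx$. Goemans and Williamson \cite{GW95} approximate the maximum within the factor $\cgw=0.878\ldots$ No polynomial-time algorithm achieves a larger constant under the Unique Games Conjecture \cite{KKMO07}, unless P${}={}$NP. A recent preprint \cite{Ope26} reports the same hardness without the conjecture.

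\subsection{Semidefinite relaxation}
The semidefinite relaxation (SDR) of \eqref{eq:main} is
\[
\fs=\min\{\langle C,Z\rangle:\ Z\succeq0,\ \diag(Z)=\ones\}.
\]
It is \emph{tight} if it has a solution of rank one. Multiplicative weights methods \cite{KL96,AK07} solve it approximately. For a cost with $m$ nonzero entries, Lee and Padmanabhan \cite{LP19} reach accuracy $\eps$ in time $\tilde O(m/\eps^{3.5})$. Even when the SDR is tight, such a guarantee determines every sign only once $\eps$ is about $1/n$, which costs a power of $n$. Linearly convergent first-order methods for SDRs with strictly complementary low-rank solutions are known \cite{WK22}, with constants that depend on the instance.

The factorization $Z=YY^T$ with $Y\in\reals^{n\times r}$ \cite{BM03} has no spurious second-order critical points for generic $C$ when $r(r+1)/2>n$ \cite{BVB16}. At smaller widths such points can exist even for tight relaxations \cite{WW20}. They are excluded if $r$ is large compared with a condition number of the dual certificate \cite{RW24,McR25}; our parameter $\kappa$ is a normalized quantity of the kind used in \cite{McR25}. For $C\preceq0$ and $r\ge2$, second-order critical points attain a fraction $1-1/r$ of $\fs$ \cite{WX26}. These landscape results do not cover $r=1$.

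\subsection{ADMM for nonconvex optimization}
The general theory of nonconvex ADMM gives convergence to stationary points \cite{LiP15,WYZ19,TP20}. The same is true of \cite{SSD18} and its extension \cite{Sun22}, both of which list global optimality at $r=1$ as unknown, and of the low-rank ADMM in \cite{HLL24}. The closest guarantee on the objective is due to Chen and Goulart \cite{CG23}. They add negative curvature steps to a factorized ADMM and come within a factor $1-O(1/r)$ of the SDR value, which again says nothing at $r=1$.

We show that ADMM with the binary constraint, and with suitable node weights in the penalty, converges to the global minimizer whenever the SDR is tight and strictly complementary. On arbitrary graphs its limit attains the Goemans--Williamson ratio up to $\eps$. The number of iterations, including those spent on finding the weights, depends on $n$ only through logarithms. To our knowledge neither guarantee was known for ADMM, and no first-order method was known to solve all such tight instances exactly in $\mathrm{poly}(1/\kappa,\log n)$ steps.

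Several ingredients come from earlier work. Matrix-valued penalties are standard \cite{BPC11}. The description of $\fs$ as an eigenvalue optimized over a diagonal goes back to \cite{DP93}. Reweighting nodes according to randomly started power iterations is the idea behind \cite{KL96,AK07}, and Gaussian samples stand in for the matrix variable in \cite{SNS20}. Our weight update resembles the Lewis weight iteration of \cite{CP15}, and inequalities of Lieb--Thirring type are used for positive semidefinite programs in \cite{ALO16}. The new steps are to identify the limit of ADMM with a Gaussian rounding (Lemmas \ref{lem:freeze} and \ref{lem:run}), and to show that in the tight case the sampling and smoothing errors shrink together with the duality gap (Lemmas \ref{lem:step}--\ref{lem:rate}).

\section{VECTOR FORM}

Following \cite{SSD18}, we duplicate the variable:
\begin{equation}\label{eq:vec}
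\text{minimize } x^TCx\quad\text{subject to } y\in\{-1,1\}^n,\ x=y .
\end{equation}
Given weights $d_i>0$ and $D=\Diag(d)$, the augmented Lagrangian is
\[
\mathcal L(x,y;\mu)=x^TCx+\mu^T(x-y)+\frac\rho2(x-y)^TD(x-y).
\]
Algorithm \ref{a:admm} minimizes it in $y$, then in $x$, and then updates the multiplier. For $D=I$ it is Algorithm 1 of \cite{SSD18}.

\begin{algorithm}[ht]
\caption{ADMM for \eqref{eq:vec} with node weights}\label{a:admm}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $C$, weights $d$, $\rho_0>0$, $\alpha\ge1$, starting point $x^0,\mu^0$
\For{$k=0,1,\dots$}
\State $R_k=\rho_kD$, where $\rho_k=\alpha^k\rho_0$
\State $y^{k+1}=\sign(x^k+R_k^{-1}\mu^k)$
\State $x^{k+1}=(R_k+2C)^{-1}(R_ky^{k+1}-\mu^k)$
\State $\mu^{k+1}=\mu^k+R_k(x^{k+1}-y^{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Subproblems and Stationary Points}
Put $K=-2C$. The $x$-subproblem has a unique minimizer exactly when $R_k\succ K$, and then $\mu^{k+1}=Kx^{k+1}$. The KKT points of \eqref{eq:vec} are the triples $(x,y,\mu)=(y,y,Ky)$, with $y$ any sign vector. For MAX-CUT we have $y_i(Ky)_i=\frac12\sum_jA_{ij}(1-y_iy_j)\ge0$. Hence every cut, even the empty one, is a fixed point of Algorithm \ref{a:admm}, and a guarantee on the objective has to specify how the method is started.

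\subsection{Choice of the Penalty}

\begin{Assumption}\label{as}
$C\preceq0$, and $C_{ii}<0$ for all $i$.
\end{Assumption}

This holds for MAX-CUT once isolated nodes are removed. Any other nonzero cost may be replaced by $C-2\|C\|_\infty I$, which shifts the objective of \eqref{eq:main} by a constant; our statements then refer to the shifted cost. Let
\[
K_{\min}=\min_iK_{ii},\qquad \omega=\tr K/K_{\min}\ge n .
\]
For MAX-CUT on an unweighted graph, $\omega\le n^2$. Given $\eps,\delta\in(0,1]$ and $\alpha\ge1$, set
\begin{gather*}
\zeta=\frac{\eps\delta^2}{10^4\omega^3},\qquad
\ell=\Big\lceil\log\frac n\zeta\Big\rceil,\qquad
q=\Big\lceil\frac{125\ell}\eps\Big\rceil,\qquad p=2q,\qquad
N=2+\Big\lceil\frac{6000}\eps\Big\rceil,\\
T=32p(\ell+1),\qquad \Theta=\frac{TNq}{\zeta^3},\qquad
\sigma=\frac5\zeta\,\Theta^q\alpha^{q(q-1)/2}.
\end{gather*}
For weights $d$, let $\lambda=\|D^{-1/2}KD^{-1/2}\|$ be the smoothness constant of the objective in the weighted norm, and fix any estimate $L\in[2^{-1/q}\lambda,\lambda]$. A \emph{run with weights $d$} is Algorithm \ref{a:admm} with
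\[
\rho_0=\Theta L,\qquad x^0=\sigma D^{-1/2}g,\qquad \mu^0=Kx^0,
\]
where $g$ is a fresh standard Gaussian vector. Algorithm \ref{a:tune} moves penalty weight toward the nodes whose iterates are slowest to settle.

\begin{algorithm}[ht]
\caption{ADMM with learned node weights}\label{a:tune}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $C$, $\eps$, $\delta$, $\alpha$
\State \textbf{Initialize:} $d=\ones/n$; draw $\tau$ uniformly from $\{32p\ell,\dots,T-1\}$
\For{$t=0,\dots,\tau-1$}
\State Make $N$ runs with weights $d$, each for $q$ iterations
\State Let $X\in\reals^{n\times N}$ have the $N$ iterates $x^q$ as columns, and let $X_i$ be its $i$th row
\State Replace $d_i$ by $d_i\,(\|X_i\|+2\sqrt N)^{1/p}$, and rescale so that $\sum_id_i=1$
\EndFor
\State \textbf{Output:} the limit $y^\infty$ of one final run with weights $d$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

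We first note that an increasing penalty gives convergence as soon as the subproblems are well posed. In particular, for $\alpha>1$ the quadratic condition on the penalty in \cite[Theorem 2.4]{SSD18} is not needed for convergence.

\begin{thm}\label{thm:conv}
Let $C$ be any symmetric matrix and let $R_0\succ K$. Suppose that $\alpha>1$, or that $\alpha=1$ and $\|R_0^{-1}K\|_\infty\le1/8$. From every starting point, Algorithm \ref{a:admm} converges to a KKT point of \eqref{eq:vec}, and $y^k$ is eventually constant.
\end{thm}

\begin{definition}\label{def:gap}
For a sign vector $x^\star$, let $d_i^\star=x_i^\star(Kx^\star)_i$ and $D^\star=\Diag(d^\star)$. The SDR is \emph{tight at $x^\star$ with gap $\kappa\in(0,1]$} if $d^\star>0$ and
\[
z^T(D^\star-K)z\ \ge\ \kappa\min_{s\in\reals}\sum_id_i^\star(z_i-sx_i^\star)^2\qquad\text{for all }z\in\reals^n .
\]
\end{definition}

In this case $D^\star-K$ is a dual certificate whose kernel is spanned by $x^\star$, so $\pm x^\star$ are the only solutions of \eqref{eq:main}. Conversely, if $x^\star x^{\star T}$ solves the SDR, complementary slackness forces $D^\star-K\succeq0$. Under Assumption \ref{as} there is then a positive gap unless this matrix has a larger kernel, which happens only for a null set of costs.

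\begin{thm}\label{thm:main}
Under Assumption \ref{as}, the final run of Algorithm \ref{a:tune} converges to a KKT point $(y^\infty,y^\infty,Ky^\infty)$. With probability at least $1-\delta$ it has $y^k=y^\infty$ for all $k>q$, so that $y^\infty$ is reached after
\[
O\Big(\eps^{-3}\log^3\frac{2\omega}{\eps\delta}\Big)
\]
ADMM iterations, counted over all runs. Moreover:
\begin{enumerate}
\item[i.] If the SDR is tight at $x^\star$ with gap $\kappa\ge\eps$, then with probability at least $1-\delta$ the limit $y^\infty$ is $\pm x^\star$, a global minimizer of \eqref{eq:main}.
\item[ii.] For MAX-CUT on any graph, the expected weight of the cut $y^\infty$ is at least $(\cgw-\eps)|\fs|$.
\item[iii.] For every $C$ satisfying the assumption, $\E[(y^\infty)^TCy^\infty]\le(2/\pi-\eps)\fs$.
\end{enumerate}
\end{thm}

Both theorems, and the two corollaries below, are proved in Appendix \ref{app:vec}.

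\medskip\noindent\textit{Remark}: The starting variance is so large that, for $q$ iterations, a run is a power iteration and the sign step is a bounded perturbation of it. The signs then lock in a single step. For fixed $\alpha$ the number $\sigma$ has $\mathrm{poly}(\ell,1/\eps)$ digits. We work in exact arithmetic, and the parameters are chosen for the proof rather than for practice.

\medskip\noindent\textit{Remark}: Part i does not follow from rounding an eigenvector of $C$. For
$K=\left[\begin{smallmatrix}12&-1&3\\-1&12&3\\3&3&2\end{smallmatrix}\right]$
and $x^\star=\ones$, the certificate $D^\star-K$ has eigenvalues $0,1,9$, so the SDR is tight with a positive gap. The leading eigenvector of $K$, however, is $(1,-1,0)$.

\begin{cor}\label{cor:sbm}
In the stochastic block model with $\sqrt a-\sqrt b>\sqrt2$, apply Algorithm \ref{a:tune} to $C_0-2\|C_0\|_\infty I$, with $\delta=1/n$ and a small enough constant $\eps=\eps(a,b)$. With probability $1-o(1)$ it reaches the limit $\pm x^\star$ in $O(\log^3n)$ ADMM iterations.
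\end{cor}

\begin{cor}\label{cor:time}
Let $C$ satisfy Assumption \ref{as} and have $m$ nonzero entries. If the SDR is tight with a given gap $\kappa$, then \eqref{eq:main} can be solved exactly, with probability at least $1-\delta$, in $O(m\kappa^{-3}\log^3(2\omega/(\kappa\delta)))$ operations on real numbers.
\end{cor}

\section{PSD MATRIX FORM}

The second formulation in \cite{SSD18} is
\begin{equation}\label{eq:mat}
\text{minimize }\langle C,Z\rangle\quad\text{subject to }\diag(Z)=\ones,\ Z=XY^T,\ X=Y,
\end{equation}
with $X,Y\in\reals^{n\times r}$. The result stated there is stationarity, under the hypothesis that the multipliers stay bounded. We do not analyze that iteration. Instead, we observe that vector runs placed side by side give a nearly optimal point of \eqref{eq:mat}. No boundedness or genericity is assumed, and the width does not depend on $n$.

\begin{thm}\label{thm:mat}
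Under Assumption \ref{as}, make $N$ runs with the final weights of Algorithm \ref{a:tune} and collect their iterates $x^q$ in a matrix. Scale its rows to unit length, replacing a zero row by any unit vector, and call the result $Y$. Then $X=Y$, $Z=YY^T$ is feasible for \eqref{eq:mat} with $r=N=O(1/\eps)$, and $\E\langle C,Z\rangle\le(1-\eps)\fs$.
\end{thm}

The proof is in Appendix \ref{app:mat}.

\section{CONCLUSION}

With node weights in the penalty and a suitable random start, the stationary point found by vector ADMM is the global minimizer when the relaxation is tight with a positive gap. For MAX-CUT it has Goemans--Williamson quality in every case. It remains open whether the same can be achieved along a single trajectory, without restarts and from a starting point of moderate size.

\appendix

\section{Convergence analysis for vector form}\label{app:vec}

Let $E_k=R_k^{-1}K$. The identity $\mu^k=Kx^k$ holds for $k\ge1$, and in a run also for $k=0$. Whenever it holds, Algorithm \ref{a:admm} reads
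\begin{equation}\label{eq:rec}
y^{k+1}=\sign(x^k+E_kx^k),\qquad (I-E_k)x^{k+1}=y^{k+1}-E_kx^k .
\end{equation}

\begin{lem}\label{lem:freeze}
Suppose that $\mu^j=Kx^j$, $\theta:=\|E_j\|_\infty\le1/8$ and $\theta(1+\|x^j\|_\infty)\le3/8$. Then $y^k=y^{j+1}$ for all $k>j$, and $x^k\to y^{j+1}$.
\end{lem}
\begin{proof}
Since $\alpha\ge1$, we have $\|E_k\|_\infty\le\theta$ for $k\ge j$. Put $e^k=x^k-y^k$. By \eqref{eq:rec},
\[
(I-E_k)e^{k+1}=E_k(y^{k+1}-x^k),
\]
so $\|e^{j+1}\|_\infty\le3/7$. If $k>j$ and $\|e^k\|_\infty\le1/2$, then $\|x^k+E_kx^k-y^k\|_\infty\le\frac12+\frac3{16}<1$. Hence $y^{k+1}=y^k$, and the display gives $\|e^{k+1}\|_\infty\le\|e^k\|_\infty/7$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
All steps are defined because $R_k\succeq R_0\succ K$. For large $k$ we have $\|E_k\|_\infty\le1/8$, and \eqref{eq:rec} gives $\|x^{k+1}\|_\infty\le(8+\|x^k\|_\infty)/7$. Thus $\limsup_k\|x^k\|_\infty\le4/3$, and Lemma \ref{lem:freeze} applies for some $j$. Finally, $\mu^k=Kx^k\to Ky^{j+1}$.
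\end{proof}

From now on Assumption \ref{as} holds. Let $v=-2\fs$ be the maximum of $\langle K,Z\rangle$ over the feasible set of the SDR. Then $\tr K\le v\le n\tr K\le\omega^2K_{\min}$. For weights with $\sum_id_i=1$, define
\[
M=D^{-1/2}KD^{-1/2},\qquad \phi=(\tr M^p)^{1/p},\qquad P=M^p/\phi^p,\qquad m_i=P_{ii}.
\]
Here $\sum_im_i=1$, and $m_i>0$ because $M_{ii}>0$. From $K\preceq\lambda D$ we get
\begin{equation}\label{eq:basic}
v\le\lambda\le\phi\le n^{1/p}\lambda,\qquad K_{ii}\le\lambda d_i .
\end{equation}
We first describe a run in terms of $P$.

\begin{lem}\label{lem:run}
In every run, $R_0\succ K$ and $\|E_k\|_\infty\le2\omega/\Theta\le1/8$ for all $k$. Moreover $x^q=z+b$, where
\[
\|b\|_\infty\le\tfrac43,\qquad z=\Lambda D^{-1/2}P^{1/2}g',\qquad 5/\zeta\le\Lambda\le10\sqrt n/\zeta .
\]
The number $\Lambda$ depends only on $d$ and $L$. The vector $g'$ is an invertible linear image of $g$, and its law is within total variation distance $4q\sqrt n/\Theta$ of the standard Gaussian law.
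\end{lem}
\begin{proof}
We have $\lambda/\rho_k\le2/\Theta<1$, so $R_0\succ K$. Using $|K_{ij}|\le\sqrt{K_{ii}K_{jj}}$ and \eqref{eq:basic},
\[
\frac1{d_i}\sum_j|K_{ij}|\le\lambda\sqrt{n\tr K/K_{ii}}\le\lambda\omega,
\]
which gives the bound on $E_k$. Split \eqref{eq:rec} as $x^k=z^k+b^k$, with $z^0=x^0$, $b^0=0$ and
\[
(I-E_k)z^{k+1}=-E_kz^k,\qquad (I-E_k)b^{k+1}=y^{k+1}-E_kb^k .
\]
Then $\|b^{k+1}\|_\infty\le(8+\|b^k\|_\infty)/7$, so $\|b^k\|_\infty\le4/3$. Since $E_k=D^{-1/2}(M/\rho_k)D^{1/2}$ and $M^q=\phi^qP^{1/2}$, the vector $z=z^q$ has the stated form with
\[
\Lambda=\frac5\zeta\Big(\frac\phi L\Big)^q,\qquad g'=(-1)^qFg,\qquad F=\prod_{k=0}^{q-1}(I-M/\rho_k)^{-1}.
\]
By \eqref{eq:basic}, $1\le(\phi/L)^q\le2\sqrt n$. The eigenvalues $f_j$ of $F$ lie in $[1,1+4q/\Theta]$. The relative entropy of the law of $g'$ with respect to the standard Gaussian law is $\frac12\sum_j(f_j^2-1-2\log f_j)\le\sum_j(f_j-1)^2$. Pinsker's inequality gives the last claim.
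\end{proof}

Call the algorithm \emph{idealized} if, in each run, $g$ is drawn so that $g'$ is exactly standard Gaussian. There are at most $TN$ runs, including those of Theorem \ref{thm:mat}. Coupling them one at a time, we can make the actual and idealized algorithms agree except with probability $4TNq\sqrt n/\Theta\le\zeta$. \emph{We analyze the idealized algorithm and account for this error at the end.}

Define the unit vectors $w_i=P^{1/2}e_i/\sqrt{m_i}$, where $e_i$ is the $i$th coordinate vector, and let $Z_{ij}=w_i^Tw_j$. Then $Z$ is feasible for the SDR, and
\begin{equation}\label{eq:z}
z_i=\Lambda\sqrt{m_i/d_i}\;w_i^Tg',\qquad \sum_im_iw_iw_i^T=P .
\end{equation}
Let $\pi_1\ge\dots\ge\pi_n$ be the eigenvalues of $P$; they sum to one. We track the nonnegative quantities
\begin{gather*}
\Delta=\phi-v,\qquad \Gamma=v-\langle K,Z\rangle,\qquad \psi=1-\pi_1,\\
h=\tfrac12\sum_i\big(\sqrt{d_i}-\sqrt{m_i}\big)^2=1-\sum_i\sqrt{d_im_i},\qquad Q=\Delta+\Gamma+4\phi h .
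\end{gather*}
The next lemma shows that a weight update decreases $\phi$ in expectation, up to a sampling error that vanishes when $P$ has rank one.

\begin{lem}\label{lem:step}
Let $\phi_+$ be the value of $\phi$ after one weight update. Conditionally on the past,
\[
p\,\E[\phi-\phi_+]\ \ge\ \phi\Big(\frac h2-\frac{3\psi}{N-2}-\zeta\Big).
\]
\end{lem}
\begin{proof}
Put $r_i=\|X_i\|+2\sqrt N$. The Lieb--Thirring inequality \cite{LT76} states that $\tr(U^{1/2}VU^{1/2})^p\le\tr(U^pV^p)$ for $U,V\succeq0$ and $p\ge1$. Apply it with $U=\Diag(r_i^{-1/p})$ and $V=M$. Rescaling the weights multiplies the matrix by $\sum_id_ir_i^{1/p}$. With Jensen's inequality, we obtain
\begin{equation}\label{eq:lt}
\Big(\frac{\phi_+}\phi\Big)^p\le\Big(\sum_id_ir_i^{1/p}\Big)^p\sum_j\frac{m_j}{r_j}\le\sum_id_ir_i\sum_j\frac{m_j}{r_j}.
\end{equation}
Let $G\in\reals^{n\times N}$ have the vectors $g'$ of the $N$ runs as columns. Put $\xi_i=\|G^Tw_i\|$, $c_i=\sqrt{d_im_i}$ and $B=\sum_ic_i=1-h$. By Lemma \ref{lem:run} and \eqref{eq:z},
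\[
0\le r_i-\Lambda\sqrt{m_i/d_i}\,\xi_i\le4\sqrt N .
\]
Hence the right side of \eqref{eq:lt} is at most
\begin{equation}\label{eq:two}
\sum_{i,j}c_ic_j\frac{\xi_i}{\xi_j}+\frac{4\sqrt N}\Lambda\sum_j\frac{c_j}{\xi_j}.
\end{equation}
Each $\xi_j^2$ is chi-squared with $N$ degrees of freedom, so $\E\xi_j^{-2}=1/(N-2)$. The second term of \eqref{eq:two} therefore has mean at most $5/\Lambda\le\zeta$. For the first, Gaussian conditioning gives $\E[\xi_i^2\mid G^Tw_j]=Z_{ij}^2\xi_j^2+(1-Z_{ij}^2)N$, so
\[
\E\frac{\xi_i}{\xi_j}\le\Big(1+\frac{2(1-Z_{ij}^2)}{N-2}\Big)^{1/2}\le1+\frac{1-Z_{ij}^2}{N-2}.
\]
Let $u$ be a leading unit eigenvector of $P$, and put $s_i=1-(w_i^Tu)^2\in[0,1]$. By \eqref{eq:z}, $\sum_im_is_i=\psi$. Since $c_i\le\frac32m_i+\frac12(\sqrt{d_i}-\sqrt{m_i})^2$,
\[
\sum_{i,j}c_ic_j(1-Z_{ij}^2)=B^2-\Big\|\sum_ic_iw_iw_i^T\Big\|_F^2
\le B^2-\Big(B-\sum_ic_is_i\Big)^2\le2\sum_ic_is_i\le3\psi+2h .
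\]
Using $B^2\le1-h$ and $N\ge6$, we conclude that $\E(\phi_+/\phi)^p\le1-h/2+3\psi/(N-2)+\zeta$. The lemma follows from $s^{1/p}\le1+(s-1)/p$.
\end{proof}

Next we bound the duality gap by $h$ and, in the tight case, $\psi$ by $Q$.

\begin{lem}\label{lem:gap}
For all weights,
\begin{equation}\label{eq:pl}
\Delta+\Gamma\le4\phi h+\frac{2\phi}p(\ell\psi+\zeta).
\end{equation}
If the SDR is tight at $x^\star$ with gap $\kappa$, then there is a vector $\bar w$ such that
\begin{equation}\label{eq:tight}
\kappa\sum_id_i^\star\|w_i-x_i^\star\bar w\|^2\le\Gamma,\qquad\text{and moreover}\qquad \phi\psi\le5Q/\kappa .
\end{equation}
\end{lem}
\begin{proof}
The matrix $S=I-M/\phi$ satisfies $0\preceq S\preceq I$ and commutes with $P$. Its eigenvalues are $1-\pi_j^{1/p}\le p^{-1}\log(1/\pi_j)$. We have $\pi_1\log(1/\pi_1)\le\psi$. For $j\ge2$ we use the tangent line bound $s\log(1/s)\le(\ell-1)s+e^{-\ell}$. As $ne^{-\ell}\le\zeta$, this gives $\langle S,P\rangle\le(\ell\psi+\zeta)/p$.

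Let $V$ have rows $\sqrt{d_i}\,w_i^T$. The rows of $P^{1/2}$ are $\sqrt{m_i}\,w_i^T$, so $\|V-P^{1/2}\|_F^2=2h$. Also $\|V\|_F=1$ and $\langle M,VV^T\rangle=\langle K,Z\rangle$. Therefore
\[
\frac{\Delta+\Gamma}\phi=\|S^{1/2}V\|_F^2\le2\langle S,P\rangle+4h,
\]
which proves \eqref{eq:pl}.

In the tight case $v=\tr D^\star=x^{\star T}Kx^\star$, so $\Gamma=\langle D^\star-K,Z\rangle$. Apply Definition \ref{def:gap} to each column of the matrix with rows $w_i^T$, and collect the minimizers $s$ in $\bar w$. This gives the first inequality of \eqref{eq:tight}.

Put $\bar d=d^\star/v$. From $M^2\preceq\lambda M$ we get $KD^{-1}K\preceq\lambda K$. Evaluating at $x^\star$, where $Kx^\star=D^\star x^\star$, gives $\sum_i\bar d_i^2/d_i\le\lambda/v$. Thus
\[
\sum_i\Big(\sqrt{d_i}-\sqrt{\bar d_i}\Big)^2\le\sum_i\frac{(d_i-\bar d_i)^2}{d_i}=\sum_i\frac{\bar d_i^2}{d_i}-1\le\frac\Delta v .
\]
Now let $u$ be a unit vector whose span contains $\bar w$, and again put $s_i=1-(w_i^Tu)^2$. Then $s_i\le\min\{1,\|w_i-x_i^\star\bar w\|^2\}$. Since
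$m_i\le2\bar d_i+4(\sqrt{m_i}-\sqrt{d_i})^2+4(\sqrt{d_i}-\sqrt{\bar d_i})^2$, we obtain
\[
\psi\le1-u^TPu=\sum_im_is_i\le\frac{2\Gamma}{\kappa v}+8h+\frac{4\Delta}v .
\]
Hence $\phi\psi\le\Delta+v\psi\le2\Gamma/\kappa+8\phi h+5\Delta\le5Q/\kappa$.
\end{proof}

A subscript $t$ now denotes the value of a quantity after $t$ weight updates. We regard these values as defined for all $t\le T$, independently of $\tau$.

\begin{lem}\label{lem:rate}
Let $\nu=2\zeta$ if the SDR is tight with gap $\kappa\ge\eps$, and $\nu=\eps/1000+2\zeta$ otherwise. Then $\E Q_\tau\le65\nu v$ and $\E\phi_\tau\le3nv$.
\end{lem}
\begin{proof}
By \eqref{eq:pl}, $\phi h/2\ge Q/16-\phi(\ell\psi+\zeta)/(8p)$. Both $\ell/(8p)$ and $3/(N-2)$ are at most $\eps/2000$. Lemma \ref{lem:step} therefore gives, conditionally on the past,
\[
p\,\E[\Delta-\Delta_+]\ge\frac Q{16}-\frac{\eps}{1000}\phi\psi-2\zeta\phi .
\]
We always have $\phi\psi\le\phi\le v+Q$. In the tight case \eqref{eq:tight} also gives $\eps\phi\psi\le5Q$. In either case,
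\begin{equation}\label{eq:drift}
p\,(\E\Delta_t-\E\Delta_{t+1})\ge\tfrac1{32}\E Q_t-\nu v .
\end{equation}
The initial weights are uniform, so $\Delta_0\le\phi_0\le n\tr K\le nv$. Since $Q\ge\Delta$, \eqref{eq:drift} implies
\[
\E\Delta_t\le\big(ne^{-t/(32p)}+32\nu\big)v .
\]
This proves the bound on $\E\phi_\tau$, and shows that $\E\Delta_{32p\ell}\le(\zeta+32\nu)v$. Summing \eqref{eq:drift} over the $32p$ possible values of $\tau$ gives $\E Q_\tau\le(\zeta+64\nu)v\le65\nu v$.
\end{proof}

The last lemma is a version of the rounding bounds of \cite{Nes98,BOV10} that tolerates the perturbation $b$. Let $\gamma_r=(\E\|g_r\|)^2/r$, with $g_r$ standard Gaussian in $\reals^r$. Then $\gamma_1=2/\pi$, and $1-1/r\le\gamma_r\le1$ by the Gaussian Poincar\'e inequality.

\begin{lem}\label{lem:round}
Fix the weights, and let $U\in\reals^{n\times r}$ have the vectors $z$ of $r$ runs as columns. Let $Y$ be a random matrix whose rows are unit vectors with $\langle Y_i,U_i\rangle\ge\|U_i\|-4\sqrt r$. Then
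\[
\E\langle K,YY^T\rangle\ge(\gamma_r-\eps/100)v-Q/2 .
\]
\end{lem}
\begin{proof}
Put $\tilde Y=D^{1/2}Y$ and $\tilde U=\sqrt{\gamma_r/r}\,D^{1/2}U/\Lambda$. Then $\|\tilde Y\|_F=1$ and $\E\tilde U\tilde U^T=\gamma_rP$. By \eqref{eq:z}, $\E\langle\tilde Y,\tilde U\rangle\ge\gamma_r(1-h)-4/\Lambda$. With $S$ as in Lemma \ref{lem:gap},
\[
\langle K,YY^T\rangle\ge2\langle\tilde Y,M\tilde U\rangle-\langle\tilde U,M\tilde U\rangle
\ge\phi\big(2\langle\tilde Y,\tilde U\rangle-2\|S\tilde U\|_F-\|\tilde U\|_F^2\big).
\]
The eigenvalues $\pi_j$ below $e^{-s}/n$ sum to at most $e^{-s}$. Hence $(\sum_j\pi_j\log^2\pi_j)^{1/2}\le\log n+\sqrt2\le\ell$, and
$\E\|S\tilde U\|_F\le\langle S^2,P\rangle^{1/2}\le\ell/p\le\eps/250$. It follows that
\[
\E\langle K,YY^T\rangle\ge\phi\big(\gamma_r-2h-8/\Lambda-\eps/125\big).
\]
Now use $8/\Lambda\le\eps/500$, $\phi\ge v$ and $2\phi h\le Q/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
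The final run converges by Lemma \ref{lem:run} and Theorem \ref{thm:conv}. All quantities below refer to this run.

We first identify its limit. By \eqref{eq:basic}, $d_i\ge K_{\min}/\phi$. Lemmas \ref{lem:run} and \ref{lem:rate} then give
\[
\E\|z\|_\infty\le\frac{10\sqrt n}\zeta\,\E\sqrt{\phi/K_{\min}}\le\frac{18\omega^2}\zeta .
\]
By Markov's inequality, the event $\mathcal F=\{(2\omega/\Theta)\|z\|_\infty\le1/12\}$ fails with probability at most $432\omega^3/(\zeta\Theta)\le\zeta$. On $\mathcal F$ we have $\|E_q\|_\infty(1+\|x^q\|_\infty)\le\frac18\cdot\frac73+\frac1{12}=\frac38$. Lemma \ref{lem:freeze} gives $y^k=y^\infty$ for all $k>q$, so at most $TN(q+1)=O(\ell^3/\eps^3)$ iterations are used. For the actual algorithm this holds with probability at least $1-2\zeta\ge1-\delta$.

On $\mathcal F$ we also have $\|x^q+E_qx^q-z\|_\infty\le\frac43+\frac38<2$. So $y^\infty$ agrees with $\sign(z)$ outside the set $W=\{i:|z_i|<2\}$. Let $\bar y=y^\infty$ on $\mathcal F$, and $\bar y=\sign(z)$ otherwise. Then $\bar y$ always agrees with $\sign(z)$ outside $W$, and it equals the output of the actual algorithm except with probability $2\zeta$. Since $0\le y^TKy\le v$ for sign vectors $y$, passing from $\bar y$ to that output costs at most $2\zeta v$ in expectation.

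Next we bound $W$. If $m_i\ge d_i/4$, then $z_i$ has standard deviation at least $\Lambda/2$, so $\Pr(i\in W)\le4/\Lambda$. Every other index has $d_i\le4(\sqrt{d_i}-\sqrt{m_i})^2$, so these indices have total weight at most $8h$. Conditionally on the weights, \eqref{eq:basic} gives
\begin{equation}\label{eq:W}
\E\sum_{i\in W}K_{ii}\le\phi(8h+4/\Lambda)\le2Q+\zeta v .
\end{equation}

\emph{Part i.} Take $\bar w$ from \eqref{eq:tight}. The probability that $x_i^\star w_i^Tg'$ and $\bar w^Tg'$ have different signs is at most $\|w_i-x_i^\star\bar w\|$. This is trivial if that distance is at least one. Otherwise the angle between $x_i^\star w_i$ and $\bar w$ is acute, its sine is at most that distance, and the probability is the angle divided by $\pi$. Since $d_i^\star\ge K_{ii}$, a union bound and the Cauchy--Schwarz inequality give, conditionally on the weights,
\[
\Pr\big(\sign(z)\ne\pm x^\star\big)\le\sqrt{n\Gamma/(\kappa K_{\min})}.
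\]
By \eqref{eq:W}, $\Pr(W\ne\emptyset)\le(2Q+\zeta v)/K_{\min}$. Now average over the weights, using $\E\Gamma\le\E Q\le130\zeta v$ and $v\le\omega^2K_{\min}$. The output differs from $\pm x^\star$ with probability at most
\[
\sqrt{130\zeta\omega^3/\eps}+261\zeta\omega^2+2\zeta<\delta .
\]

\emph{Part ii.} Here $y^TKy$ is twice the weight of the cut $y$, and $2K_{ii}$ is the degree of node $i$. Changing signs inside $W$ therefore changes $y^TKy$ by at most $4\sum_{i\in W}K_{ii}$. By \eqref{eq:z}, $\sign(z)$ is a random hyperplane rounding of the vectors $w_i$. For any unit vectors with Gram matrix $Z$, such a rounding has expected value at least $\cgw\langle K,Z\rangle$ \cite{GW95}. By \eqref{eq:W} and Lemma \ref{lem:rate},
\[
\E\,\bar y^TK\bar y\ge\cgw v-9\,\E Q-4\zeta v\ge(\cgw-585\nu-4\zeta)v .
\]
The claim follows because $585\nu+6\zeta<\eps$.

\emph{Part iii.} We have $\bar y_iz_i\ge|z_i|-4$ for all $i$. Lemma \ref{lem:round} with $r=1$ and Lemma \ref{lem:rate} give $\E\,\bar y^TK\bar y\ge(2/\pi-\eps/100-33\nu)v$. The claim follows because $\eps/100+33\nu+2\zeta<\eps$.
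\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
Let $\beta_i=x_i^\star(Ax^\star)_i$, a difference of independent $\mathrm{Bin}(n/2-1,p_{\rm in})$ and $\mathrm{Bin}(n/2,p_{\rm out})$ variables. With $s=\frac12\log(a/b)$,
\[
\Pr(\beta_i\le c\log n)\le n^{cs}\,\E e^{-s\beta_i}=O\big(n^{cs-(\sqrt a-\sqrt b)^2/2}\big),
\]
which is $o(1/n)$ for a small constant $c>0$. Thus $\min_i\beta_i\ge c\log n$ with probability $1-o(1)$. With probability $1-o(1)$ we also have that all degrees are $O(\log n)$, by the Chernoff bound, and that $\|A-\E A\|=O(\sqrt{\log n})$, by \cite[Theorem 5]{HWX16}.

Since $\ones^Tx^\star=0$, the shifted cost has $d_i^\star=2\beta_i+4\|C_0\|_\infty=O(\log n)$ and $D^\star-K=2(\Diag(\beta)+C_0)$. By \eqref{eq:sbm},
\[
C_0=p_{\rm in}I-\tfrac12(p_{\rm in}-p_{\rm out})x^\star x^{\star T}-(A-\E A).
\]
So for large $n$ we have $z^T(D^\star-K)z\ge c\log n\,\|z\|^2$ whenever $z\perp x^\star$. As $(D^\star-K)x^\star=0$, Definition \ref{def:gap} holds with a constant $\kappa=\kappa(a,b)>0$. Here $\omega=n$, and Theorem \ref{thm:main} applies.
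\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:time}]
Take $\eps=\kappa$. Replace each run by the vector $z=D^{-1/2}M^qg$, which costs $O(qm)$ operations. Use the row norms of these vectors as the numbers $r_i$, without the term $2\sqrt N$, and output $\sign(z)$. This procedure does not depend on the scale of $z$, so $L$ is not needed. The proof of part i applies with $g'=g$ and $b=0$; the second term of \eqref{eq:two}, the event $\mathcal F$ and the set $W$ simply disappear. The total cost is $O(TNqm)$.
\end{proof}

\section{Convergence analysis for matrix form}\label{app:mat}

\begin{proof}[Proof of Theorem \ref{thm:mat}]
Feasibility holds because the rows of $Y$ are unit vectors. Let $\hat X$ and $U$ have as columns the vectors $x^q$ and $z$ of the $N$ runs. Lemma \ref{lem:run} gives $\|\hat X_i-U_i\|\le2\sqrt N$, so
\[
\langle Y_i,U_i\rangle\ge\|\hat X_i\|-2\sqrt N\ge\|U_i\|-4\sqrt N .
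\]
Apply Lemma \ref{lem:round} with $r=N$, and then Lemma \ref{lem:rate}. Since $0\le\langle K,YY^T\rangle\le v$, returning to the actual algorithm costs at most $\zeta v$. Therefore
\[
\E\langle K,YY^T\rangle\ge\Big(1-\frac1N-\frac\eps{100}-33\nu-\zeta\Big)v\ge(1-\eps)v .
\]
Dividing by $-2$ gives the claim.
\end{proof}

\end{document}
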